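# Dimension-Free Rank Bounds and Finite Termination for Learning with Nonconvex Spectral Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave penalties on the singular values are often preferred to the nuclear norm because they give models of lower rank. For arbitrary data, however, the known guarantee is the same for both: the Barvinok–Pataki bound, which grows as the square root of the number of observations. We show that the log-sum, Geman and Laplace penalties obey a much stronger bound. Suppose that each row is observed at most $d$ times, the loss has curvature at most $L$, and the penalty has curvature $-\rho$ at zero. Then every local minimizer has rank less than $2(d+1)(1+L/\rho)$, whatever the data, the sampling pattern and the size of the matrix. With the nuclear norm, the rank can grow as the square root of the matrix dimension even when $d=2$. It follows that a factorization of width $O(d(1+L/\rho))$ has exactly the local minimizers of the full problem. The Frank-Wolfe algorithm with second-order local optimization stops at an exact critical point within as many iterations, and this count is optimal up to a constant factor. Extensions cover exact constraints, Schatten quasi-norms and Gaussian measurements.

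**Keywords:** Nonconvex regularization, Matrix completion, Frank-Wolfe algorithm, Burer–Monteiro factorization, Log-det heuristic

## 1. Introduction

Low-rank matrix learning is commonly posed as

$$\min_{X\in\mathbb R^{m\times n}} F(X)\equiv f(X)+g(X),\qquad g(X)=\sum_a\kappa(\sigma_a(X)),\tag{1}$$

where $f$ is a loss and $\kappa$ penalizes the singular values. The regularization weight is absorbed into $\kappa$. In matrix completion, $f(X)=\frac12\|P_\Omega(X-O)\|_F^2$, where $\Omega$ is the set of observed entries of $O$. A linear $\kappa$ gives the nuclear norm. Concave choices include the log-sum penalty (LSP), the Geman penalty (GP) and the Laplace penalty.

Yao and Kwok (2016) move the concave part of $g$ into the loss. They then solve (1) by a Frank-Wolfe (FW) algorithm that adds one rank at a time and optimizes the factors locally. Its cost depends on the rank at which it stops. In their experiments the nonconvex models have rank 2 to 9, while the convex model has rank 52 to 137 and grows with the data set. This raises a basic question. Does nonconvexity itself force the rank to be low?

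Existing theory does not say so. Counting dimensions gives rank at most $\sqrt{2|\Omega|}$, for convex and concave penalties alike. Better bounds assume well-conditioned measurements or depend on the magnitude of the data. For an $n\times n$ matrix with $d$ observations per row, rank $\sqrt{2nd}$ means a model with about $n^{3/2}d^{1/2}$ parameters, far more than the $nd$ numbers observed.

In this paper, we show that for a fixed concave penalty from the above list the rank is $O(d)$. The model is then never larger than a constant multiple of the data. Table 1 gives an overview.

**Table 1.** Worst-case rank in matrix completion with at most $d$ entries per row. Here $\rho=-\kappa''(0)$.

| penalty | $\kappa(\sigma)$ | rank |
|---|---|---|
| nuclear norm | $\beta\sigma$ | unique minimizer can have rank above $\frac12\sqrt{\lvert\Omega\rvert}$, even for $d=2$ |
| LSP | $\beta\log(1+\sigma/\theta)$ | below $2(d+1)(1+1/\rho)$ at every local minimizer |
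| GP | $\beta\sigma/(\theta+\sigma)$ | as for LSP |
| Laplace | $\beta(1-e^{-\sigma/\theta})$ | as for LSP |

The main result (Theorem 4) is that $F$ has a direction of negative curvature at *every* matrix whose rank exceeds this bound. No incoherence, randomness, genericity or low-rank ground truth is assumed, and the loss may be nonconvex. The leading constant 2 cannot be improved. From this result we determine, up to a constant factor, the worst-case number of FW iterations (Theorem 10).

Section 2 reviews earlier work. Section 3 presents the rank bound, and Section 4 applies it. Section 5 concludes. Proofs are collected in Appendix A.

### Notation

The $i$th row of a matrix $Z$, written as a column vector, is $Z_i$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The standard basis vectors are $e_a$, and $\delta_{ab}$ is the Kronecker delta.

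A matrix of rank $r$ has compact SVD $X=U\Sigma V^\top$, with $\sigma_1\ge\dots\ge\sigma_r>0$ and singular vectors $u_a,v_a$. We put $W=U\Sigma$ and $\kappa_0=\kappa'(0)$. The matrix $X$ is a *critical point* of (1) if

$$-\nabla f(X)=U\kappa'(\Sigma)V^\top+G_\perp,\qquad U^\top G_\perp=0,\quad G_\perp V=0,\quad\|G_\perp\|\le\kappa_0.\tag{2}$$

A *second-order critical point* of a $C^2$ function has zero gradient and positive semidefinite Hessian. Difference quotients at equal arguments are understood as limits.

## 2. Related Works

### 2.1 Rank of Convex Solutions

A semidefinite program with $p$ constraints and a compact feasible set has a solution whose rank satisfies $r(r+1)/2\le p$ (Barvinok, 1995; Pataki, 1998). The same count applies to (1). If $r(r+1)/2>|\Omega|$, some direction $UBV^\top$ with $B$ symmetric is invisible to the loss, and $g$ is locally concave along it.

This bound sets the width of the factorization of Burer and Monteiro (2005). Above it, second-order critical points are optimal for generic or randomly perturbed costs, under regularity conditions (Boumal et al., 2020; Cifuentes and Moitra, 2022). For general semidefinite programs, the width is essentially necessary (Waldspurger and Waters, 2020), and so is the genericity (O'Carroll et al., 2022). Smaller widths suffice under restricted strong convexity and smoothness, where McRae and Zhang (2026) give sharp results for the nuclear norm. Matrix completion does not satisfy these conditions.

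### 2.2 Nonconvex Spectral Regularizers

The logarithmic penalty goes back to the log-det heuristic of Fazel et al. (2003). Statistical guarantees such as those of Gui et al. (2016) assume a low-rank signal and random sampling. For very concave penalties, the nonzero singular values of a local minimizer are bounded below, as in the vector theory of Chen et al. (2010). This bounds the rank by a multiple of the objective value, which grows with the data. Mazumder et al. (2020) show that the rank of proximal iterates eventually stabilizes when the thresholding operator is discontinuous. We know of no earlier bound that is independent of both the data and the dimensions.

### 2.3 Frank-Wolfe (FW) Algorithm

Zhang et al. (2012) combine rank-one FW steps with local optimization for the nuclear norm. Later variants converge linearly on convex problems under growth conditions (Allen-Zhu et al., 2017; Qi et al., 2026). For nonconvex penalties, Yao and Kwok (2016) state that their algorithm stops after $r$ iterations if a critical point of rank $r$ exists. Remark 11 shows that the step on which this statement rests can fail, and we do not use it.

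## 3. Bounding the Rank by Nonconvexity

Let $\Pi_1,\dots,\Pi_m$ be orthogonal projectors on $\mathbb R^n$. The projector $\Pi_i$, of rank $d_i$, describes what is observed about row $i$. We assume the following.

**A1.** $f$ is $C^2$, and there is $L>0$ such that $\nabla^2f(X)[Z,Z]\le L\sum_i\|\Pi_iZ_i\|^2$ for all $X,Z$.

**A2.** $\kappa$ is $C^2$ on $[0,\infty)$, with $\kappa(0)=0$, $\kappa'>0$ and $\rho\equiv-\kappa''(0)>0$. The function $\phi\equiv1/\kappa'$ is convex.

Matrix completion satisfies A1 with $L=1$ and $d_i$ the number of entries in row $i$. A1 also covers logistic and smooth robust losses, and multi-task regression with $d_i$ arbitrary samples for task $i$. A2 holds for LSP, GP and Laplace, where $\phi$ is respectively affine, quadratic and exponential. It implies $\kappa''<0$.

Order the rows so that $d_1\ge\dots\ge d_m$, put $d_{m+1}=0$, and define

$$d=\min_{0\le s\le m}\,(s+d_{s+1}).$$

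Thus $d\le\max_id_i$, and a heavily observed row adds at most one to $d$. In matrix completion we always have $d\le2\sqrt{|\Omega|}$, and rows and columns may be exchanged. If $U$ has $j$ orthonormal columns, then $\|U_i\|\le1$ and $\sum_i\|U_i\|^2=j$, so

$$\sum_i\min(d_i,j)\,\|U_i\|^2\le dj.\tag{3}$$

We call $X=WV^\top$ *stable* if

$$\tfrac{d^2}{dt^2}F\big((W+tE)V^\top\big)\big|_{t=0}\ge0\qquad\text{for all }E\in\mathbb R^{m\times r}.$$

These perturbations do not increase the rank. Hence every local minimizer of $F$, with or without a rank constraint, is stable.

The dimension count of Section 2.1 looks for a concave direction that the loss does not see at all. We instead take a concave direction and repair its effect on the observations. In each row, the repair involves only $d_i$ of the $r$ available dimensions. On average it therefore costs a fraction of about $d/r$ of the curvature gained. The first proposition quantifies the gain and the cost. Define

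$$h_a=\frac{\kappa'(\sigma_a)}{\sigma_a},\qquad H=\mathrm{Diag}(h),\qquad\|E\|_H^2=\sum_iE_i^\top HE_i,\qquad\Delta_{ab}=\frac{\phi(\sigma_a)^2-\phi(\sigma_b)^2}{\sigma_a\phi(\sigma_a)-\sigma_b\phi(\sigma_b)}.$$

The $h_a$ are the weights of iteratively reweighted least squares (Mohan and Fazel, 2012). For the nuclear norm $\Delta_{ab}=0$, and for $\kappa=\log$ we have $\Delta_{ab}=1$.

**Proposition 1.** *Let $\kappa$ be $C^2$ on $(0,\infty)$ with $\kappa'>0\ge\kappa''$. For a symmetric $B\in\mathbb R^{r\times r}$, let $E^B=WBH^{-1}$. Then for every $E\in\mathbb R^{m\times r}$,*

$$\tfrac{d^2}{dt^2}g\big((W+tE)V^\top\big)\big|_{t=0}\le\|E-E^B\|_H^2-\frac12\sum_{a,b}\sigma_a^2\sigma_b^2\Delta_{ab}B_{ab}^2.$$

Next we sum over a family of directions $B$. Averaging a second-order condition is a known device (see Mei et al., 2017). The difficulty here is that the singular values can lie on very different scales. This is handled by the weights

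$$\omega_a=\sigma_a\kappa'(\sigma_a)+\kappa'(\sigma_a)^2/L.$$

To include nonsmooth losses and exact constraints, we also allow an alternative to A1.

**A1′.** $f$ takes values in $\mathbb R\cup\{\infty\}$ and depends on $X$ only through $\Pi_1X_1,\dots,\Pi_mX_m$. In this case we set $1/L=0$.

**Proposition 2.** *Let $\kappa$ be as in Proposition 1. Suppose that A1 holds and $X$ is stable, or that A1′ holds and $X$ is a local minimizer with $F(X)<\infty$. Then for every $J\subseteq\{1,\dots,r\}$,*

$$\sum_{a,b\in J}(1+\delta_{ab})\min(\omega_a,\omega_b)\,\Delta_{ab}\le2(d+1)|J|.$$

Under A2, each summand is bounded below regardless of the singular values.

**Lemma 3.** *Assume A2. Let $\sigma_a\ge\sigma_b$ and $y=\kappa'(\sigma_b)/\kappa_0$. Then*

$$\min(\omega_a,\omega_b)\,\Delta_{ab}\ge\min\{1,\ 1-y+(\rho/L)y^2\}.$$

The left side in Proposition 2 thus grows quadratically in $|J|$, while the right side grows linearly. Put

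$$\gamma=\min_{0\le y\le1}\Big(1-y+\frac\rho Ly^2\Big)=\begin{cases}\rho/L,&\rho\le L/2,\\1-L/(4\rho),&\rho>L/2,\end{cases}\qquad K=\Big\lfloor\frac{2(d+1)}\gamma\Big\rfloor.$$

**Theorem 4.** *Under A1 and A2, every stable matrix $X$, and in particular every local minimizer of (1), satisfies*

$$\operatorname{rank}(X)<K\le2(d+1)(1+L/\rho).$$

Yao and Kwok (2016) use LSP with weight $\mu$ and $\theta=\sqrt\mu$. For $\kappa(\sigma)=\mu\log(1+\sigma/\sqrt\mu)$ and the square loss, we have $\rho=L=1$. The rank is then less than $\frac83(d+1)$ for every $\mu$.

**Remark 5.** The minimax concave penalty has $\kappa'(\sigma)=(\beta-\sigma/\theta)_+$, which violates $\kappa'>0$. Its *strict* local minimizers still satisfy Theorem 4. To see this, continue $1/\kappa'$ by its tangent line from a point close to $\beta\theta$. The resulting penalties satisfy A2 with the same $\rho$, and converge to $\kappa$ locally uniformly. A strict local minimizer is therefore a limit of local minimizers of rank less than $K$.

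No such bound holds for the nuclear norm.

**Proposition 6.** *Let $r\ge4$, $n=r(r-1)$ and $\beta>0$. There is a $2n\times n$ matrix completion problem, with two observations per row and four per column, such that $f(X)+\beta\|X\|_*$ has a unique minimizer and this minimizer has rank $r$.*

The minimizer can be made arbitrarily small. The example therefore also gives strict local minimizers of rank $r$ for penalties that are linear near zero, such as SCAD.

The constant 2 in Theorem 4 is sharp.

**Proposition 7.** *For every LSP penalty and every $d\ge2$, some matrix completion problem with $d$ observations per row has a strict local minimizer of rank $2d-1$.*

When $L=1$ and $\rho\ge d\ge2$, we have $K=2d+2$. The largest possible rank is then between $2d-1$ and $2d+1$.

## 4. Example Use Cases

### 4.1 Factorized Problems

Following Yao and Kwok (2016), write $F=\bar f+\kappa_0\|\cdot\|_*$, where

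$$\bar f(X)=f(X)+\sum_a\big(\kappa(\sigma_a)-\kappa_0\sigma_a\big).$$

The nuclear norm can now be factorized. For $P\in\mathbb R^{m\times k}$ and $Q\in\mathbb R^{n\times k}$, let

$$\Phi_k(P,Q)=\bar f(PQ^\top)+\frac{\kappa_0}2\big(\|P\|_F^2+\|Q\|_F^2\big).$$

We have $\Phi_k(P,Q)\ge F(PQ^\top)$, with equality when the factors are *balanced*, that is, when $P^\top P=Q^\top Q$.

**Proposition 8.** *Let $f$ be $C^2$ and assume A2. Then $\Phi_k$ is $C^2$. If $(P,Q)$ is a second-order critical point of $\Phi_k$, then it is balanced and $X=PQ^\top$ is stable. If also $\operatorname{rank}(X)<k$, then $X$ is a critical point of (1).*

The last part is the usual rank-deficiency argument (Burer and Monteiro, 2005; Journée et al., 2010). Theorem 4 guarantees that rank deficiency occurs.

**Theorem 9.** *Assume A1 and A2.*

*(i) If $k\ge K$, every second-order critical point of $\Phi_k$ gives a critical point $PQ^\top$ of (1).*

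*(ii) If $k\ge2K$, the local minimizers of (1) are exactly the products $PQ^\top$ of the local minimizers of $\Phi_k$.*

For $n\times n$ matrix completion with comparable row counts and fixed $\rho$, the factors have $O(|\Omega|)$ entries. This order cannot be reduced for a model that is able to fit arbitrary observations.

### 4.2 Frank-Wolfe Algorithm

Algorithm 1 is the method of Yao and Kwok (2016) with one change. Their local step uses three factors and is analyzed at first-order points. Ours uses $\Phi_t$ and asks for a second-order point.

**Algorithm 1.** FW with local optimization. Set $X_0=0$. For $t=1,2,\dots$:

1. Compute the leading singular value $s$ and vectors $u,v$ of $-\nabla\bar f(X_{t-1})$. If $s\le\kappa_0$, return $X_{t-1}$.
2. Choose a nonnegative combination $Y$ of $X_{t-1}$ and $uv^\top$ with $F(Y)\le F(X_{t-1})$.
3. Starting from balanced factors of $Y$, find a second-order critical point $(P,Q)$ of $\Phi_t$ with $\Phi_t(P,Q)\le F(Y)$. Set $X_t=PQ^\top$.

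An iteration is counted each time step 3 is executed. The point required there exists when $F$ is coercive, for example for LSP with a loss that is bounded below. Balanced factors of any local minimizer of $F$ over matrices of rank at most $t$ are second-order critical.

**Theorem 10.** *(i) Under A1 and A2, every run of Algorithm 1 returns a critical point of (1) after at most $K$ iterations.*

*(ii) For every LSP penalty and every $d\ge2$, there is a matrix completion problem with $d$ observations per row on which every run takes at least $\max\{d,(d-1)/\rho\}$ iterations.*

For matrix completion with LSP, the worst-case number of iterations is therefore $\Theta(d(1+1/\rho))$. The lower bound holds for any descent method that starts at zero and adds at most one rank per iteration.

**Remark 11.** The argument of Yao and Kwok (2016) uses the following claim: if (1) has a critical point of rank $r$, then critical points of the rank-$r$ local problem are critical for (1). This can fail even for local minimizers.

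Observe $O_{11}=O_{12}=O_{21}=1$ in a $2\times2$ matrix. Take LSP with $\theta=2\beta$ and $\beta$ small, so that $\kappa_0=1/2$. The minimizer of $F$ over rank at most one has a residual that tends to zero with $\beta$. It is therefore a rank-one critical point.

Now minimize $F$ over rank at most one subject to $X_{11}\le0$. If $X_{11}=0$, then $X_{12}X_{21}=0$ and $f\ge1$. The matrix with rows $(-0.1,1)$ and $(1,-10)$ has $F<1$ for small $\beta$. So the minimum has $X_{11}<0$ and is a local minimizer of the rank-one problem. Its residual has norm above $1>\kappa_0$, which contradicts (2).

### 4.3 Exact Constraints and Schatten Quasi-Norms

Without any smoothness of the loss, Proposition 2 still forces the singular values to decay.

**Corollary 12.** *Assume A1′, and let $X$ be a local minimizer of (1) with $F(X)<\infty$.*

*(i) For LSP, $\ \sigma_j(X)\le\dfrac{2(d+1)\,\theta}{j-2d-1}$ for all $j>2d+1$.*

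*(ii) For $\kappa(\sigma)=\beta\sigma^q$ with $0<q<1$, let $N=\lfloor4(d+1)/(1-q)\rfloor$. Then $\sigma_{j+N}(X)^q\le\frac12\sigma_j(X)^q$ for all $j$.*

Part (i) covers the log-det heuristic for exact completion. Every local solution has at most $4d+2$ singular values above $\theta$. For comparison, let $m\ge n$ with $d$ entries in each row. Counting parameters shows that generic data have no completion of rank below $d/2$.

Part (ii) is relevant to deep matrix factorization. Weight decay on a product of $\ell$ sufficiently wide factors induces this penalty with $q=2/\ell$ (Dai et al., 2021). For $\ell\ge3$, the spectrum of an optimal product thus decays geometrically, at a rate independent of the dimensions. For $\ell=2$, the minimizer in Proposition 6 has about $\sqrt n$ equal singular values.

### 4.4 Gaussian Measurements

The phenomenon is not limited to measurements that act on single rows. Let $\mathcal A(X)=(\langle A_l,X\rangle)_{l=1}^p$, where the $A_l$ have independent standard Gaussian entries. Let $f(X)=\frac1{2p}\|\mathcal A(X)-b\|^2$.

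**Theorem 13.** *There is an absolute constant $C$ with the following property. If $p\ge m\ge n$, then with probability at least $1-3e^{-m}$, simultaneously for all $b\in\mathbb R^p$ and all $\kappa$ satisfying A2 with $\rho\ge100$, every stable matrix has rank less than $Cp/m$, and Algorithm 1 stops within $Cp/m$ iterations.*

Again, the model has $O(p)$ parameters.

## 5. Conclusion

We showed that suitable concave spectral penalties bound the rank of every local minimizer by a multiple of the number of observations per row, while the nuclear norm does not. Combined with the redistribution of nonconvexity, this gives a smooth factorized problem of dimension-free width with the same local minimizers. It also gives the worst-case number of iterations of FW with local optimization.

These are worst-case statements, and ranks on real data can be much smaller. They do not bound the cost of the local step, and they do not assert global optimality or statistical accuracy.

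## Appendix A. Proofs

We use the following result of Lewis and Sendov (2001). If $\psi$ is $C^2$ on an open interval, then $M\mapsto\operatorname{Tr}\psi(M)$ is $C^2$ on the symmetric matrices with spectrum in that interval. At $M=\mathrm{Diag}(\lambda)$, its gradient is $\psi'(M)$ and its Hessian is

$$S\mapsto\sum_{a,b}\frac{\psi'(\lambda_a)-\psi'(\lambda_b)}{\lambda_a-\lambda_b}S_{ab}^2.\tag{4}$$

We write $\phi_a=\phi(\sigma_a)$.

### A.1 Proposition 1

Let $\psi(t)=\kappa(\sqrt t)$ and $S=W^\top E+E^\top W$. Then

$$g((W+tE)V^\top)=\operatorname{Tr}\psi(\Sigma^2+tS+t^2E^\top E),$$

and $\psi'(\sigma_a^2)=h_a/2$. By (4), the second derivative at $t=0$ equals

$$\|E\|_H^2-\frac12\sum_{a,b}\frac{S_{ab}^2}{\tau_{ab}},\qquad\tau_{ab}=\frac{\sigma_a^2-\sigma_b^2}{h_b-h_a}.\tag{5}$$

Here $0<\tau_{ab}<\infty$, because $\kappa'(\sigma)/\sigma$ has negative derivative. Hence

$$-\frac{S_{ab}^2}{2\tau_{ab}}\le-B_{ab}S_{ab}+\frac12\tau_{ab}B_{ab}^2.$$

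Since $\langle B,S\rangle=2\langle E,WB\rangle$, completing the square bounds (5) by

$$\|E-E^B\|_H^2-\|E^B\|_H^2+\frac12\sum_{a,b}\tau_{ab}B_{ab}^2.$$

From $W^\top W=\Sigma^2$ we get

$$\|E^B\|_H^2=\frac12\sum_{a,b}\Big(\frac{\sigma_a^2}{h_b}+\frac{\sigma_b^2}{h_a}\Big)B_{ab}^2.\tag{6}$$

Finally, substituting $h_a=1/(\sigma_a\phi_a)$ gives

$$\frac{\sigma_a^2}{h_b}+\frac{\sigma_b^2}{h_a}-\tau_{ab}=\frac{\sigma_b^2h_b^2-\sigma_a^2h_a^2}{h_ah_b(h_b-h_a)}=\sigma_a^2\sigma_b^2\Delta_{ab}.\qquad\blacksquare$$

### A.2 Proposition 2

Let $\Lambda_i=V^\top\Pi_iV$. Then $0\preceq\Lambda_i\preceq I$ and $\operatorname{rank}\Lambda_i\le d_i$.

First assume A1. Stability and Proposition 1 give, for all $E$ and all symmetric $B$,

$$\frac12\sum_{a,b}\sigma_a^2\sigma_b^2\Delta_{ab}B_{ab}^2\le\sum_i\Big[(E_i-H^{-1}BW_i)^\top H(E_i-H^{-1}BW_i)+LE_i^\top\Lambda_iE_i\Big].$$

The minimum of the $i$th term over $E_i$ is $(BW_i)^\top N_i(BW_i)$, where

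$$N_i=H^{-1}-(H+L\Lambda_i)^{-1}=LH^{-1}\Lambda_i(H+L\Lambda_i)^{-1}.$$

This matrix has rank at most $d_i$, and

$$0\preceq N_i\preceq H^{-1}-(H+LI)^{-1}=\mathrm{Diag}(\sigma_a^2/\omega_a)\equiv D.$$

So $N_i=D^{1/2}T_iD^{1/2}$, with $0\preceq T_i\preceq I$ and $\operatorname{Tr}T_i\le d_i$. We obtain

$$\frac12\sum_{a,b}\sigma_a^2\sigma_b^2\Delta_{ab}B_{ab}^2\le\sum_i(D^{1/2}BW_i)^\top T_i(D^{1/2}BW_i).\tag{7}$$

Under A1′, restrict $E$ by $\Lambda_iE_i=0$ for all $i$. The loss is then constant along $E$, so the second derivative of $g$ is nonnegative. Minimizing $\|E-E^B\|_H^2$ over such $E$ gives (7) again. Now $D=H^{-1}=\mathrm{Diag}(\sigma_a^2/\omega_a)$, and $T_i$ is the orthogonal projector onto the range of $H^{-1/2}\Lambda_i$.

In (7), take $B=e_ae_b^\top+e_be_a^\top$. Then

$$D^{1/2}BW_i=\sigma_a\sigma_b\Big(\frac{U_{ib}}{\sqrt{\omega_a}}e_a+\frac{U_{ia}}{\sqrt{\omega_b}}e_b\Big).$$

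Multiplying (7) by $\min(\omega_a,\omega_b)/(\sigma_a^2\sigma_b^2)$ gives

$$(1+\delta_{ab})\min(\omega_a,\omega_b)\Delta_{ab}\le\sum_i\Big[(T_i)_{aa}U_{ib}^2+(T_i)_{bb}U_{ia}^2+2\Gamma_{ab}(T_i)_{ab}U_{ia}U_{ib}\Big],$$

where $\Gamma_{ab}=\min(\omega_a,\omega_b)/\sqrt{\omega_a\omega_b}$.

The matrix $\Gamma$ is the correlation matrix of a Brownian motion at the times $\omega_a$. It is thus positive semidefinite with unit diagonal. By the Schur product theorem, the entrywise product satisfies $\Gamma\circ T_i\preceq\Gamma\circ I=I$.

Sum over $a,b\in J$, and let $\ell_i=\sum_{a\in J}U_{ia}^2$. As $\sum_{a\in J}(T_i)_{aa}\le\min(d_i,|J|)$, the right side is at most

$$2\sum_i\big(\min(d_i,|J|)+1\big)\ell_i.$$

By (3), this is at most $2(d+1)|J|$. $\blacksquare$

### A.3 Lemma 3

By continuity we may assume $\sigma_a>\sigma_b$. Then $\phi_a>\phi_b$.

Suppose that $\omega_a\le\omega_b$. Since $\sigma_a\phi_a=\omega_a\phi_a^2-1/L$, the denominator of $\Delta_{ab}$ is

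$$\omega_a\phi_a^2-\omega_b\phi_b^2\le\omega_a(\phi_a^2-\phi_b^2).$$

Hence $\omega_a\Delta_{ab}\ge1$.

Suppose instead that $\omega_b<\omega_a$. Let $c=(\phi_b-\phi(0))/\sigma_b$, so that $\sigma_b\le\phi_b/c$. Convexity gives $\phi_a-\phi_b\ge c(\sigma_a-\sigma_b)$ and $c\ge\phi'(0)=\rho\,\phi(0)^2$. The denominator of $\Delta_{ab}$ is

$$(\sigma_a-\sigma_b)\phi_a+\sigma_b(\phi_a-\phi_b)\le(\phi_a^2-\phi_b^2)/c.$$

Thus $\Delta_{ab}\ge c$. As $y=\phi(0)/\phi_b$,

$$\omega_b\Delta_{ab}\ge\frac{c\sigma_b}{\phi_b}+\frac c{L\phi_b^2}\ge1-y+\frac\rho Ly^2.\qquad\blacksquare$$

### A.4 Theorem 4

The case $r=0$ is trivial. Otherwise, take $J=\{1,\dots,r\}$ in Proposition 2. Lemma 3 gives $\gamma r(r+1)\le2(d+1)r$, so $r+1\le K$. The inequality $1/\gamma\le1+L/\rho$ follows from the formula for $\gamma$. $\blacksquare$

### A.5 Proposition 6

Index the columns by ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,r\}$. For each $a$, arrange the $r-1$ columns $(a,\cdot)$ on a cycle. Let $G$ have the following rows:

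- $e_j+e_{j'}$ for each cycle edge $\{j,j'\}$;
- $e_{(a,b)}+e_{(b,a)}$ and $e_{(a,b)}-e_{(b,a)}$ for each $a<b$.

The second type of row is modelled on the generalized CHSH game of Slofstra (2011). Let $\Omega$ be the support of $G$. There are $2n$ rows, with two entries per row and four per column.

We have $G^\top G=4I+A$, where $A$ is the adjacency matrix of the $r$ cycles. So $\|G\|=\sqrt6$. The leading right singular space is the range of the matrix $M\in\{0,1\}^{n\times r}$ whose columns indicate the cycles. Consequently, $G/\sqrt6\in\partial\|X\|_*$ if and only if $X=GMBM^\top$ for some $B\succeq0$.

Fix $t>0$. Put $X^\circ=tGMM^\top$ and $O=X^\circ+\beta G/\sqrt6$. Then $-\nabla f(X^\circ)=\beta G/\sqrt6$, so $X^\circ$ is a minimizer. It has $r$ nonzero singular values, all equal.

By strict convexity of the square loss, any minimizer $X$ has $P_\Omega X=P_\Omega X^\circ$, and so has the same gradient. Hence $X=GMBM^\top$ with $B\succeq0$. Its observed entries in column $(a,b)$ determine $B_{aa}+B_{ab}$ and $B_{aa}-B_{ab}$. Therefore $B=tI$. $\blacksquare$

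### A.6 Proposition 7

We first define an instance that is also used in A.9. For $2\le d\le n$, let the rows of $Z$ be all vectors in $\{0,\pm1\}^n$ with exactly $d$ nonzero entries, scaled by a common factor so that $Z^\top Z=I$. Let $\Omega$ be the support of $Z$, and let $O=zZ$ with $z>0$. Averaging over signs shows that for every $B\in\mathbb R^{n\times n}$,

$$Z^\top P_\Omega(ZB)=B_{\rm diag}+\pi B_{\rm off}\equiv\mathcal M(B),\qquad\pi\equiv\frac{d-1}{n-1},\tag{8}$$

where $B_{\rm diag}$ and $B_{\rm off}$ are the diagonal and off-diagonal parts of $B$. In particular, $\|P_\Omega(ZB)\|_F^2\ge\pi\|B\|_F^2$.

Now take $n=2d-1$, so that $\pi=1/2$. Choose $x>0$ with $1+x>2\rho$. Put $\sigma=\theta x$ and $z=\sigma+\kappa'(\sigma)$. The matrix $X=\sigma Z$ has full column rank, $F$ is $C^2$ near it, and $\nabla F(X)=0$. Let

$$h=\frac{\kappa'(\sigma)}\sigma=\frac\rho{x(1+x)},\qquad\eta=-\frac{\kappa''(\sigma)}h=\frac x{1+x}.$$

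For $E\ne0$, let $B$ be the symmetric part of $Z^\top E$, and let $\alpha=\|P_\Omega E\|_F^2+h\|E\|_F^2$. By (5),

$$\nabla^2F(X)[E,E]=\alpha-h(1+\eta)\|B\|_F^2.$$

The Cauchy–Schwarz inequality, with weight $1+h$ on $\Omega$ and $h$ elsewhere, gives

$$\|B\|_F^4=\langle E,ZB\rangle^2\le\frac\alpha h\Big(\|ZB\|_F^2-\frac{\|P_\Omega(ZB)\|_F^2}{1+h}\Big)\le\frac\alpha h\cdot\frac{1+2h}{2+2h}\|B\|_F^2.$$

So the Hessian is positive definite if $(1+\eta)(1+2h)<2+2h$. This is equivalent to $\eta(1+2h)<1$, and hence to $1+x>2\rho$. $\blacksquare$

### A.7 Proposition 8

The function $\chi(t)=\kappa(|t|)-\kappa_0|t|$ is $C^2$ on $\mathbb R$, and

$$\bar f(X)=f(X)+\tfrac12\operatorname{Tr}\chi\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Thus $\bar f$ and $\Phi_k$ are $C^2$.

Let $\bar G=-\nabla\bar f(X)$. The first-order conditions are $\bar GQ=\kappa_0P$ and $\bar G^\top P=\kappa_0Q$. They imply $P^\top P=Q^\top Q$. Hence $P=U\Sigma^{1/2}R^\top$ and $Q=V\Sigma^{1/2}R^\top$, where $R$ has $r$ orthonormal columns.

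For $Y$ near $W$, define

$$P(Y)=Y(Y^\top Y)^{-1/4}R^\top,\qquad Q(Y)=V(Y^\top Y)^{1/4}R^\top.$$

These are smooth balanced factors of $YV^\top$, equal to $(P,Q)$ at $Y=W$. So $F(YV^\top)=\Phi_k(P(Y),Q(Y))$, and the chain rule shows that $X$ is stable.

The first-order conditions also give $\langle\bar G,X\rangle=\kappa_0\|X\|_*$. Condition (2) is equivalent to $\bar G\in\kappa_0\partial\|X\|_*$. Therefore

$$X\text{ is critical}\iff\|\bar G\|\le\kappa_0.\tag{9}$$

If $r<k$, choose a unit vector $w$ with $R^\top w=0$. For unit vectors $u,v$,

$$\Phi_k(P+tuw^\top,Q+tvw^\top)-\Phi_k(P,Q)=t^2(\kappa_0-u^\top\bar Gv)+O(t^4).$$

The second-order condition now gives $\|\bar G\|\le\kappa_0$. $\blacksquare$

### A.8 Theorem 9

Part (i) follows from Proposition 8 and Theorem 4.

For (ii), a local minimizer of $F$ has rank less than $K$. Its balanced factors are local minimizers of $\Phi_k$, because $\Phi_k(P,Q)\ge F(PQ^\top)$.

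Conversely, let $(P,Q)$ be a local minimizer of $\Phi_k$. Then it is balanced, and $X=PQ^\top$ has rank $r<K$. Suppose that there is a sequence $Y\to X$ with $F(Y)<F(X)$.

We first reduce the rank of each $Y$. Split its SVD as $Y=Y'+U'B_0V'^\top$, where $Y'$ contains the leading $r$ terms. Then $\operatorname{Tr}B_0\to0$. Minimize

$$F(Y'+U'BV'^\top)=f(Y'+U'BV'^\top)+g(Y')+\operatorname{Tr}\kappa(B)$$

over $B\succeq0$ with $\operatorname{Tr}B=\operatorname{Tr}B_0$. Let $j$ be the rank of a minimizer $B$, and let $\tilde U,\tilde V$ contain the $j$ singular vectors of $U'BV'^\top$.

For every traceless symmetric $S\in\mathbb R^{j\times j}$, both directions $\pm\tilde US\tilde V^\top$ are feasible. By A1 and (4),

$$(\rho-o(1))\|S\|_F^2\le L\sum_i\|\Pi_i\tilde VS\tilde U_i\|^2.$$

As a quadratic form on all $j\times j$ matrices, the right side has trace $L\sum_i\|\Pi_i\tilde V\|_F^2\|\tilde U_i\|^2$. By (3), this is at most $Ldj$. For $j\ge2$, the traceless symmetric matrices have dimension at least $j^2/2$. Hence $j\le1$ or $j\le2dL/\rho+o(1)$. Since $\gamma\le\rho/L$, eventually $j\le K$.

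We may thus assume that each $Y$ has rank at most $2K\le k$. Along a subsequence, balanced factors of $Y$ converge to balanced factors of $X$. These equal $(PR,QR)$ for an orthogonal $R$, since $X$ determines $PP^\top$, $QQ^\top$ and $PQ^\top$. As $\Phi_k$ is invariant under such rotations, this contradicts the local minimality of $(P,Q)$. $\blacksquare$

### A.9 Theorem 10

**(i)** By (9), which also holds at $X_0=0$, the test in step 1 succeeds exactly at critical points. If the algorithm reaches $X_K$, then $X_K$ is critical by Theorem 9(i).

**(ii)** Every run has $\operatorname{rank}(X_t)\le t$ and $F(X_t)\le F(0)$.

First take a fully observed $d\times d$ matrix $O=zI$ with $z>\kappa_0$. By (2), a critical point satisfies $\|X-O\|\le\kappa_0$, so it has rank $d$. This gives the lower bound $d$.

It remains to treat the case $n\equiv\lceil(d-1)/\rho\rceil>d$. Use the instance of A.6 with this $n$. Then $d/n\ge\pi>\rho$. We show that, for $z$ slightly above $\kappa_0$, every critical point with $F(X)\le F(0)$ has rank $n$.

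*Step 1: if $z=\kappa_0$, then $F(X)>F(0)$ for all $X\ne0$.* Let $S_i$ be the set of observed columns in row $i$, and let $o_i\in\mathbb R^d$ contain its observations. Put $\Theta=VH^{-1}V^\top$ and $\lambda_a=\kappa(\sigma_a)-\frac12h_a\sigma_a^2$. Minimizing a ridge regression in each row gives

$$F(X)=\sum_a\lambda_a+\frac12\sum_i\Big(\|(VW_i)_{S_i}-o_i\|^2+W_i^\top HW_i\Big)\ge\sum_a\lambda_a+\frac12\sum_io_i^\top(I+\Theta_{S_iS_i})^{-1}o_i.$$

Average over the signs, and let $S$ be a uniformly random $d$-subset of the columns. We get

$$F(X)-F(0)\ge\sum_a\lambda_a-\frac{z^2n}{2d}\,\mathbb E\operatorname{Tr}\big[\Theta_{SS}(I+\Theta_{SS})^{-1}\big].$$

Write $\Theta_{SS}=\sum_aM_a$, where $M_a=v_{a,S}v_{a,S}^\top/h_a$. Since $(I+\Theta_{SS})^{-1}\preceq(I+M_a)^{-1}$, the trace is at most $\sum_a\|v_{a,S}\|^2/(h_a+\|v_{a,S}\|^2)$. As $\mathbb E\|v_{a,S}\|^2=d/n$, Jensen's inequality gives

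$$F(X)-F(0)\ge\sum_a\Big[\lambda_a-\frac{z^2}{2(h_a+d/n)}\Big].$$

Now use $z^2=\beta\rho$ and $d/n\ge\rho$. With $x=\sigma_a/\theta$, each summand is at least

$$\frac\beta2\Big[2\log(1+x)-\frac x{1+x}-\frac{x+x^2}{1+x+x^2}\Big].$$

The bracket vanishes at $x=0$. Its derivative is $(1+2x)\big[(1+x)^{-2}-(1+x+x^2)^{-2}\big]$, which is positive for $x>0$. This proves Step 1.

*Step 2: nearby critical points have full rank.* Suppose that along a sequence $z\downarrow\kappa_0$ there are critical points $X$ with $F(X)\le F(0)$ and rank less than $n$. They are nonzero because $z>\kappa_0$. They are bounded because LSP is coercive. By Step 1, $X\to0$.

Let $B=V\Sigma V^\top$ and $G=-\nabla f(X)=zZ-P_\Omega X$. By (2),

$$Y\equiv\kappa'(B)^2-G^\top G\succeq0,\qquad YB=0,\qquad X=G\,\kappa'(B)^{-1}B=ZB+o(\|B\|_F).$$

Expanding $\kappa'(B)^2$ and using (8) gives

$$Y=(\kappa_0^2-z^2)I+2\kappa_0\big(\mathcal M(B)-\rho B\big)+o(\|B\|_F).$$

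Let $B^\circ=B-(\operatorname{Tr}B/n)I$. On the one hand, $\langle Y,B^\circ\rangle=-\operatorname{Tr}B\operatorname{Tr}Y/n\le0$. On the other hand, $\mathcal M(I)=I$ implies

$$\langle Y,B^\circ\rangle\ge2\kappa_0(\pi-\rho)\|B^\circ\|_F^2-o(\|B\|_F^2).$$

Since $B$ is singular, $(\operatorname{Tr}B)^2\le(n-1)\|B\|_F^2$, and so $\|B^\circ\|_F^2\ge\|B\|_F^2/n$. The right side is eventually positive, a contradiction. $\blacksquare$

### A.10 Corollary 12

**(i)** We may assume $\sigma_j>0$. Apply Proposition 2 with $J=\{1,\dots,j\}$. By Lemma 3,

$$\min(\omega_a,\omega_b)\Delta_{ab}\ge1-\frac{\kappa'(\sigma_j)}{\kappa_0}=\frac{\sigma_j}{\theta+\sigma_j}\qquad(a,b\in J).$$

Thus $(j+1)\sigma_j\le2(d+1)(\theta+\sigma_j)$, which is the claim.

**(ii)** Here $\omega_a=\beta q\sigma_a^q$. By Cauchy's mean value theorem, there is $\xi$ between $\sigma_a$ and $\sigma_b$ with

$$\Delta_{ab}=\frac{2(1-q)}{(2-q)\beta q\xi^q}\ge\frac{1-q}{\beta q\xi^q}.$$

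Suppose that $\sigma_{j+N}^q>\sigma_j^q/2$. Then $\min(\omega_a,\omega_b)\Delta_{ab}\ge(1-q)/2$ on $J=\{j,\dots,j+N\}$. Proposition 2 gives $N+2\le4(d+1)/(1-q)$, contradicting the definition of $N$. $\blacksquare$

### A.11 Theorem 13

Let $j=\lceil2000p/m\rceil$. We show that stable matrices have rank less than $2j$. By Proposition 8, Algorithm 1 then stops within $2j$ iterations. We may assume $2j\le n$.

*Step 1: upper bounds on $\mathcal A$.* For a subset of the unit sphere with Gaussian width $w$, Chevet's inequality and Gaussian concentration give $\sup\|\mathcal A(Z)\|\le\sqrt p+w+t$ with probability at least $1-e^{-t^2/2}$ (see Vershynin, 2018). Unit matrices of rank at most $k$ have $w\le2\sqrt{mk}$. Taking $t=\sqrt{2m}$, with probability at least $1-2e^{-m}$ we have

$$\|\mathcal A(Z)\|\le5\sqrt p\,\|Z\|_F\ \text{ if }\operatorname{rank}Z\le1,\qquad\|\mathcal A(Z)\|\le5\sqrt{mj}\,\|Z\|_F\ \text{ if }\operatorname{rank}Z\le j.\tag{10}$$

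*Step 2: a lower bound on $\mathcal A$.* For $Y=[y_1,\dots,y_j]\in\mathbb R^{p\times j}$ and $V'\in\mathbb R^{n\times j}$ with orthonormal columns, let

$$\Xi(Y,V')^2=\sum_{l=1}^j\|\mathcal A^*(y_l)V'\|_F^2.$$

For fixed arguments, this is chi-square with $N=mj^2$ degrees of freedom. It is below $N/2$ with probability at most $e^{-N/16}\le e^{-125pj}$.

By duality, (10) gives $\|\mathcal A^*(y)M\|_F\le5\sqrt{mj}\,\|y\|\|M\|$ for all $y$ and all $M\in\mathbb R^{n\times j}$. So $\Xi$ is $5\sqrt N$-Lipschitz in each argument, in the spectral norm. Take $\frac1{50}$-nets for both arguments. They give at most $101^{2pj}$ pairs. By a union bound, outside a further event of probability $e^{-m}$,

$$\Xi(Y,V')\ge(2^{-1/2}-0.2)\sqrt N>\sqrt N/2\qquad\text{for all }Y,V'.$$

Consequently, for every $V'$, fewer than $j$ of the $p$ singular values of the map $R\mapsto\mathcal A(RV'^\top)$ are below $\sqrt{mj}/2$.

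*Step 3: a consequence of stability.* Let $X$ be stable with rank $r\ge2j$. Put $y=\kappa'(\sigma_a)/\kappa_0$. By A2, $-\kappa''(\sigma_a)=\phi'(\sigma_a)/\phi_a^2\ge\rho y^2$. Stability in the direction $u_av_a^\top$, together with (10), gives $-\kappa''(\sigma_a)\le25$. Hence $y\le1/2$ for every $a$.

Lemma 3 with $1/L=0$, for which $\omega_a=\sigma_a^2h_a$, now gives $\min(\omega_a,\omega_b)\Delta_{ab}\ge1/2$. By (6),

$$\|E^B\|_H^2\le2\sum_{a,b}\sigma_a^2\sigma_b^2\Delta_{ab}B_{ab}^2.$$

Apply Proposition 1 with $E=E^B-R$. It shows that

$$\|R\|_H^2\ge\tfrac14\|E^B\|_H^2\qquad\text{whenever }\mathcal A(RV^\top)=\mathcal A(E^BV^\top).\tag{11}$$

*Step 4: a cheap repair.* Let $V'$ consist of the first $j$ columns of $V$, and let $J=\{j+1,\dots,2j\}$. As $B$ ranges over the symmetric matrices supported on $J\times J$, the matrices $E^BV^\top$ form a subspace of dimension $j(j+1)/2$ in $\operatorname{span}\{u_av_b^\top:a,b\in J\}$.

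Require $\mathcal A(E^BV^\top)$ to be orthogonal to the fewer than $j$ singular vectors in $\mathbb R^p$ that belong to the small singular values of Step 2. A subspace of dimension at least $j^2/4$ remains. By (10), the form $\|\mathcal A(\cdot)\|^2$ has trace at most $25pj^2$ on the whole span. So the subspace contains a nonzero element with

$$\|\mathcal A(E^BV^\top)\|^2\le100p\|E^B\|_F^2.$$

By Step 2, there is $R\in\mathbb R^{m\times r}$, supported on the first $j$ columns, such that $\mathcal A(RV^\top)=\mathcal A(E^BV^\top)$ and

$$\|R\|_F^2\le\frac{400p}{mj}\|E^B\|_F^2\le\tfrac15\|E^B\|_F^2.$$

The weights satisfy $h_1\le\dots\le h_r$, and $E^B$ is supported on the columns in $J$. Therefore

$$\|R\|_H^2\le h_j\|R\|_F^2\le\tfrac15\|E^B\|_H^2,$$

which contradicts (11). $\blacksquare$
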